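\documentclass{amsart}
\usepackage[text={450pt,680pt},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\epl}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp rates for drift identification in multiscale diffusions]{Learning from the fast scale: sharp rates\\ for drift identification in multiscale diffusions}
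\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the problem of learning the homogenized drift of an overdamped Langevin equation in a nonseparable potential $V(x)+p(x,x/\epl)$ from one trajectory of length $T$, when the locally periodic potential $p$ and the scale $\epl$ are unknown. The usual approach removes the fast scale by filtering or subsampling. We show that the fast scale can instead be used to learn polynomially faster. If $V$ is known up to a finite-dimensional parameter and the drift has $s$ derivatives, the minimax error in dimension $d$ is, up to constants,
\[
T^{-1/2}+T^{-s/(d-2)}\mathbf 1_{\{d\ge3\}}+(\epl^2/T)^{s/(2s+d+2)}+\epl^s .
\]
It is attained by an explicit estimator which does not know $\epl$. Thus, for $d\le 2s+2$ and small $\epl$, a nonparametric drift is learned at the parametric rate. In contrast, data from the homogenized equation itself cannot give a better rate than $T^{-s/(2s+d)}$, and neither can stochastic gradient descent with filtered data and a filter width independent of $\epl$. We also determine the minimax rate for nonparametric $V$.
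\end{abstract}

\subjclass{60J60, 62G05, 62C20, 62M05, 35B27}
\keywords{Filtered data, homogenization, minimax rates, multiscale diffusions, nonseparable potentials.}
\maketitle

\section{Introduction}

A particle diffusing in a rough energy landscape is described on large scales by a simpler, homogenized stochastic differential equation (SDE). Data-driven homogenization asks for the coefficients of this equation, given a trajectory of the original system. The problem is richest when the landscape is nonseparable, meaning that its roughness varies from place to place. The homogenized noise is then multiplicative, and the roughness induces an additional drift which can change the metastable states of the system \cite{DKPP16,DP16}.

Since the work of Pavliotis and Stuart \cite{PS07}, the fast scale has mainly been treated as a source of bias. The remedies include subsampling \cite{PS07}, martingale identities \cite{KPK13}, and filtered data \cite{AGP23,APZ22,GZ23}. They fit finitely many parameters, and their aim is to recover what could have been learned from the homogenized process. Joint limits in the scale $\epl$ and the observation time $T$ are studied in \cite{BK25}, and a consistent nonparametric estimator of the homogenized invariant density is given in \cite{BHKZ25}, for separable potentials in dimension one. Efficiency results are available for parametric multiscale models with small noise \cite{GS18}. For single-scale diffusions, the optimal rate for a drift with $s$ derivatives is $T^{-s/(2s+d)}$; see \cite{Dal05,Str15,NR20}.

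Our starting point is the paper of Hirsch and Zanoni \cite{HZ24}. They pose the inference problem for a slow potential of known form and an entirely unknown nonseparable fast potential. They expand the homogenized drift in a basis and fit it by stochastic gradient descent in continuous time (SGDCT) with filtered data. Their theorem gives asymptotic unbiasedness for one parameter and a separable potential on the circle, and the nonseparable case is explored numerically. We ask how accurately the drift can be learned in their model by any method. We are not aware of a convergence rate or a lower bound for this model in the literature.

Our contribution has two parts. First, we determine the minimax rate in every dimension, jointly in $T$ and $\epl$ and without logarithmic losses (Theorem \ref{thm:main}). Second, we show that the homogenized process is the wrong benchmark. For small $\epl$, multiscale data are polynomially more informative about the homogenized drift than homogenized data are. No estimator which is a fixed continuous functional of the path can use this additional information (Proposition \ref{prop:filter}).

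The gain comes from the phase $X_t^\epl/\epl \bmod \Z^d$, which decorrelates in a time of order $\epl^2$. A trajectory therefore contains about $T/\epl^2$ samples from the local Gibbs measures of the fast potential, and these measures determine both the effective diffusivity and the noise-induced drift. Two further effects limit the accuracy. In dimension $d\ge3$ the trajectory misses balls of radius about $T^{-1/(d-2)}$, however small $\epl$ is. Moreover, slow and fast variations cannot be told apart at the length scale $\epl$.

We use several existing ideas. Reading $\epl$ from a Fourier peak of the empirical density was proposed as a heuristic in \cite[Remark 2.4]{BHKZ25}, and Lemma \ref{lem:frequency} proves a version of it. Our estimator also relies on local polynomials with a design-dependent bandwidth \cite{Gai05}, the Strang--Fix property of B-splines \cite{SF73}, and score matching \cite{Hyv05}.

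\vspace{1ex}
\textit{Outline.} Section \ref{sec:setting} describes the model. Section \ref{sec:method} proves the limitation of filtered data and defines the estimator. Section \ref{sec:analysis} states and proves the main theorem, and Section \ref{sec:conclusion} discusses its scope.

\section{Problem setting}\label{sec:setting}

Let $\T^d=\R^d/\Z^d$, let $\epl\in(0,1]$ and $T\ge1$. We observe the solution $(X^\epl_t)_{t\in[0,T]}$ in $\R^d$ of
\begin{equation}\label{eq:multi}
\mathrm dX_t^\epl=-\nabla\mathcal V^\epl(X_t^\epl)\dd t+\sqrt{2\sigma}\dd W_t,\qquad
\mathcal V^\epl(x)=V(x)+p\Big(x,\frac x\epl\Big),
\end{equation}
where $p\colon\R^d\times\T^d\to\R$ is centered, that is, $\int_{\T^d}p(x,y)\dd y=0$. The side length of the periodic cell is absorbed in $\epl$. The constant $\sigma>0$ is determined by the quadratic variation, so we treat it as known. Define
\[
S(x)=\log\int_{\T^d}e^{-p(x,y)/\sigma}\dd y,\qquad m(x,y)=e^{-p(x,y)/\sigma-S(x)} .
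\]
We call $m(x,\cdot)$ the local Gibbs density. For a function $w$ on $\T^d$ lying between two positive constants, let $\Phi_i\in H^1(\T^d)$ solve the cell problem $\div(w(\mathbf e_i+\nabla\Phi_i))=0$, where $\mathbf e_i$ is the $i$-th unit vector. Put $G[w]_{ij}=(\mathbf e_i+\nabla\Phi_i)\cdot(\mathbf e_j+\nabla\Phi_j)$. The homogenized equation is
\begin{equation}\label{eq:hom}
\mathrm dX_t=-b(X_t)\dd t+\sqrt{2\Sigma(X_t)}\dd W_t,
\end{equation}
with coefficients
\begin{equation}\label{eq:coeff}
\K(x)=\int_{\T^d}G[m(x,\cdot)]\,m(x,y)\dd y,\qquad \Sigma=\sigma\K,\qquad
b=\K\nabla V-\sigma\K\nabla S-\sigma\div\K .
\end{equation}
The invariant laws of \eqref{eq:multi} and \eqref{eq:hom} are $\mu^\epl\propto e^{-\mathcal V^\epl/\sigma}\dd x$ and $\mu^0\propto e^{S-V/\sigma}\dd x$.

\begin{remark}
If $p=\sigma q(x,y_1)$, the cell problem can be solved by hand and
\begin{equation}\label{eq:laminate}
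\K=\diag\Big(\Big(\int_0^1e^{-q}\dd y_1\int_0^1e^{q}\dd y_1\Big)^{-1},1,\dots,1\Big).
\end{equation}
Let $I_j$ denote the modified Bessel functions. If $q(x,\cdot)$ is a translate of $a(x)\cos 2\pi y_1$, then $S=\log I_0(a)$ and the first component of the drift is
\begin{equation}\label{eq:bessel}
b_1=I_0(a)^{-2}\partial_1V+\sigma I_1(a)I_0(a)^{-3}\partial_1a .
\end{equation}
\end{remark}

We write $B_R$ for the closed ball of radius $R$ around the origin, and we estimate $b$ on $B_1$. Any other ball can be reduced to this one by scaling.

\begin{assumption}\label{as:main}
Fix integers $d,s\ge1$ and $r\ge(d+1)(s+2)$, and constants $\Lambda\ge2\sigma(2\pi)^r$, $\kappa\in(0,\sigma]$ and $\mathfrak a,\mathfrak b>0$.
\begin{enumerate}
\item\label{it:smooth} The potential $p$ is smooth and centered, and $|\partial_x^{i}\partial_y^{j}p|\le\Lambda$ for all multi-indices with $|i|\le s+1$ and $|i|+|j|\le r$.
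\item\label{it:period} For every integer $n\ge2$ there are $x\in B_1$, $y\in\T^d$ and $z\in n^{-1}\Z^d$ such that $|p(x,y+z)-p(x,y)|\ge\kappa$.
\item\label{it:slow} The potential $V$ ranges over one of the following classes, all of whose members satisfy $-\nabla V(x)\cdot x\le\mathfrak a-\mathfrak b|x|^2$. The functions $v_j$ are known and smooth, with polynomially bounded gradients.
\begin{itemize}
\item[(P)] $V(\cdot\,;\alpha)=v_0+\sum_{j=1}^N\alpha_jv_j$, where $\alpha$ ranges over a compact convex set $\mathcal A\subset\R^N$ with nonempty interior, $N\ge1$, and $\nabla v_1,\dots,\nabla v_N$ are linearly independent in $L^2(B_1)$.
\item[(N)] $V=v_0+v$, where $v$ is smooth and $\|v\|_{C^{\gamma+1}(\R^d)}\le1$, for a fixed integer $\gamma\ge s$.
\end{itemize}
\item The process is stationary: $X_0^\epl\sim\mu^\epl$.
\end{enumerate}
\end{assumption}

Let $\Theta$ be the resulting set of pairs $(V,p)$. It does not depend on $\epl$ or $T$. Case (P) is the problem posed in \cite{HZ24}, with a linear parametrization of $V$. Condition (\ref{it:period}) says that $\epl$ is the true period, and not a multiple of it. The fast potentials in \cite{HZ24} are either independent of $x$ or, after scaling, supported in $B_1$. Every nonzero potential of this kind satisfies (\ref{it:period}) for some $\kappa>0$ once it is written with its smallest cubic cell. Indeed, the largest difference in (\ref{it:period}) is then positive for each $n$, and it tends to the oscillation of $p$ in $y$ as $n\to\infty$.

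The homogenization theorem \cite[Theorem 2.3]{DP16} states that, if the initial law does not depend on $\epl$, then $X^\epl$ converges in law in $C([0,T];\R^d)$ to the solution of \eqref{eq:hom} with that initial law. The bound on $\nabla^2V$ assumed there is removed by stopping at the exit from large balls, since the limit does not explode. We use this theorem only in Proposition \ref{prop:filter}(ii).

Throughout, $\|\cdot\|_q$ is the norm in $L^q(\Prob)$, $1\le q<\infty$. Constants, including those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\sigma$, on the quantities fixed in Assumptions \ref{as:main}, and on $q$ where it appears. We set
\[
e_\xi(x)=e^{2\pi\mathrm i\xi\cdot x},\qquad
\avg F=\frac1T\int_0^TF(X_t^\epl)\dd t,\qquad
F_{x,H}(x')=H^{-d}F\Big(\frac{x'-x}H\Big).
\]

\section{Methodology}\label{sec:method}

We first show what is lost by imitating homogenized data. We then express the drift through the local Gibbs density and construct our estimator.

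\subsection{Suboptimality of filtered data}\label{sec:filter}

The estimator of \cite{HZ24} is $\wh A_T^\top\mathbf u$, where $\mathbf u$ is a vector of smooth basis functions and
\begin{equation}\label{eq:sgdct}
\mathrm d\wh A_t=-\eta_t\,\big(\mathbf u(Z_t)\otimes\mathbf u(X^\epl_t)\big)\wh A_t\dd t-\eta_t\,\mathbf u(Z_t)\dd X_t^\epl .
\end{equation}
Here $\eta_t$ is a smooth learning rate, and $Z$ is an exponential or moving average of $X^\epl$, extended by $X_0^\epl$ to negative times. The path $Z$ is $C^1$, so the last term can be integrated by parts. Then \eqref{eq:sgdct} becomes a linear integral equation whose coefficients depend continuously on the observed path. For any basis, learning rate and filter width, the estimator is therefore continuous on $C([0,T];\R^d)$. The next result applies as long as these choices do not depend on $\epl$. They may depend on $T$.

\begin{proposition}\label{prop:filter}
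There are $c,T_0>0$ such that the following holds for $T\ge T_0$ and every admissible $V$, even if $V$ is known.
\begin{enumerate}
\item[(i)] For every estimator $\widetilde b$ based on a stationary solution $(X_t)_{t\le T}$ of \eqref{eq:hom}, there is an admissible $p$ with
$\E\|\widetilde b(X)-b\|_{L^2(B_1)}^2\ge c\,T^{-2s/(2s+d)}$.
\item[(ii)] For every continuous map $\widetilde b\colon C([0,T];\R^d)\to L^2(B_1)$, there is an admissible $p$ with
\[
\liminf_{\epl\to0}\ \E\|\widetilde b(X^\epl)-b\|_{L^2(B_1)}^2\ge c\,T^{-2s/(2s+d)} .
\]
\end{enumerate}
\end{proposition}

All our lower bounds perturb $p_0(y)=\sigma\cos2\pi y_1$. A smooth centered $p$ is admissible whenever the derivatives of $p-p_0$ listed in (\ref{it:smooth}) are bounded by $\sigma/4$. To check (\ref{it:period}), take $y=0$ and $z_1\in n^{-1}\Z\cap[\frac13,\frac23]$.

For small $H$, choose $J\gtrsim H^{-d}$ disjoint cubes $Q_j=x_j+(0,H)^d\subset B_1$. Fix a nonzero $\phi_0\in C_c^\infty((0,1)^d)$ and put
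\[
t_\theta(x)=\sum_{j=1}^J\theta_j\,\phi_0\Big(\frac{x-x_j}H\Big),\qquad\theta\in\{0,1\}^J .
\]
We use Assouad's lemma \cite[Theorem 2.12]{Tsy09} in the following form.

\begin{lemma}\label{lem:assouad}
Let $\Prob_\theta$ be laws and let $b_\theta$ be functions whose restriction to $Q_j$ depends only on $\theta_j$. Suppose that
$\|b_\theta-b_{\theta'}\|^2_{L^2(Q_j)}\ge\delta^2H^d$ and $\|\Prob_\theta-\Prob_{\theta'}\|_{\mathrm{TV}}\le\frac12$
whenever $\theta$ and $\theta'$ differ exactly in coordinate $j$. Then every estimator satisfies $\max_\theta\E_\theta\|\widetilde b-b_\theta\|^2_{L^2(B_1)}\gtrsim\delta^2$.
\end{lemma}

By Pinsker's inequality, the condition on the total variation holds if the Kullback--Leibler divergence is at most $\frac12$. Consider two stationary diffusions with the same uniformly elliptic diffusion matrix, with drifts differing by $\mathbf v$, and with invariant laws $\mu$ and $\mu'\propto e^w\mu$. Girsanov's theorem gives
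\begin{equation}\label{eq:KL}
\mathrm{KL}\lesssim\log\int e^{w-\mu(w)}\dd\mu+T\int|\mathbf v|^2\dd\mu ,
\end{equation}
and the first term is $O(\int w^2\dd\mu)$ when $|w|\lesssim1$.

\begin{proof}[Proof of Proposition \ref{prop:filter}]
We vary $S$ while keeping $\K$ exactly constant. For $q=a_1\cos2\pi y_1+a_2\cos4\pi y_1$, the map $(a_1,a_2)\mapsto(\log\int e^{-q},\log\int e^q)$ has Jacobian determinant $2I_1(1)I_2(1)/I_0(1)^2\ne0$ at $(1,0)$. Hence there is a smooth curve $t\mapsto q_t$ through $q_0=\cos2\pi y_1$ such that
\[
\log\int_0^1e^{\mp q_t}\dd y_1=\log I_0(1)\pm t
\]
for small $|t|$. Let $H=T^{-1/(2s+d)}$ and $p_\theta(x,y)=\sigma q_{cH^{s+1}t_\theta(x)}(y_1)$. These potentials are admissible for small $c$. By \eqref{eq:laminate} and \eqref{eq:coeff},
\[
\K=\diag(I_0(1)^{-2},1,\dots,1),\qquad b_\theta=\K\nabla V-\sigma cH^{s+1}\K\nabla t_\theta .
\]
For neighboring $\theta,\theta'$, the divergence \eqref{eq:KL} between the homogenized laws is $O(c^2TH^{2s+d})=O(c^2)$. Lemma \ref{lem:assouad} with $\delta\asymp cH^s$ proves (i).

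For (ii), take the potential provided by (i). Since $p$ is bounded, $\mu^\epl\gtrsim\mu^0$. The risk is therefore at least a constant times the risk for \eqref{eq:multi} started from $\mu^0$. That process converges in law to the stationary solution of \eqref{eq:hom}. The loss is continuous and nonnegative, so (ii) follows from the portmanteau theorem.
\end{proof}

\subsection{The drift as a functional of the local Gibbs density}

Let $g=\nabla_xm$. Since $p$ is centered,
\[
S=-\int_{\T^d}\log m\dd y,\qquad \nabla S=-\int_{\T^d}\frac gm\dd y .
\]
When $\K$ is differentiated, the terms containing $x$-derivatives of the correctors vanish by the cell problem. Thus $\partial_i\K=\int G[m]\,g_i\dd y$, and
\begin{equation}\label{eq:repr}
b=\K\Big(\nabla V+\sigma\int_{\T^d}\frac gm\dd y\Big)-\sigma\int_{\T^d}G[m]\,g\dd y .
\end{equation}
Moreover, the density of $\mu^\epl$ factorizes as
\begin{equation}\label{eq:factor}
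\rho^\epl(x)=\rho(x)\,m\Big(x,\frac x\epl\Big)=\rho(x)\sum_{k\in\Z^d}m_k(x)e_{k/\epl}(x),
\qquad \rho=e^Sf,\qquad f=\frac{e^{-V/\sigma}}{\int e^{-\mathcal V^\epl/\sigma}},
\end{equation}
where $m_k(x)=\int_{\T^d}m(x,y)e_{-k}(y)\dd y$ and $m_0=1$.

This suggests the following procedure. The Fourier transform of the occupation measure has peaks near $\epl^{-1}\Z^d$, which reveal the scale. Regressing the phase on the position then gives $m$ and $g$. Finally, dividing the smoothed occupation measure by $e^S$ gives $f$, and hence $\nabla V$.

\subsection{Definition of the estimator}\label{sec:estimator}

Let $\zeta\ge0$ be smooth, equal to one on $B_1$, and supported in the interior of $B_2$. Let $\chi$ be the $(2s+2)$-fold convolution of the indicator of $[-\frac12,\frac12]^d$. Let $U(z)$ be the vector of monomials of degree at most $s$, and put
\[
\chi^*(z)=\chi(z)\,U(0)^\top\Big(\int\chi\,UU^\top\Big)^{-1}U(z).
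\]
Then $\int\chi^*P=P(0)$ for all polynomials $P$ of degree at most $s$.

The estimator uses five positive constants, which depend only on the class $\Theta$. We choose $\lambda$, $c_f$ and $C_b$ such that $\int(\chi UU^\top)_{x,H}\dd\mu^\epl\succeq2\lambda I$ for $x\in B_2$ and $H\le1$, and such that $f\ge c_f$ and $|b|\le C_b$ on $B_1$. The constants $\tau$ and $C_1$ are fixed in Lemma \ref{lem:frequency}.

\smallskip\noindent\textit{Step 1: the scale.}
Call $\xi\in\frac14\Z^d$ a \emph{peak} if $|\avg{\zeta e_{-\xi}}|\ge2\tau$. Let $\wh n$ be the largest positive integer $n$ such that every peak lies within distance $C_1$ of $n\Z^d$. If there is no largest such integer, set $\wh n=1$. Define
\begin{equation}\label{eq:h}
D=\max\{2s,d-2\},\qquad h_*(\epl)=\max\big\{T^{-1/D},\ (\epl^2/T)^{1/(2s+d+2)},\ \epl\big\},
\end{equation}
and let $h$ be the smallest multiple of $1/\wh n$ which is at least $h_*(1/\wh n)$. Note that $h\le\min\{1,2h_*(1/\wh n)\}$.

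\smallskip\noindent\textit{Step 2: the local Gibbs density.}
For $x\in B_2$, put $\Gamma_H=\avg{(\chi UU^\top)_{x,H}}$. Let $\wh H$ be the smallest element of $\mathcal H=\{2^jh: j\ge0,\ 2^jh\le1\}$ with $\Gamma_{\wh H}\succeq\lambda I$. For $k\in\Z^d$, define the least squares polynomial
\[
\wh P_k(z)=U(z)^\top\Gamma_{\wh H}^{-1}\avg{(\chi U)_{x,\wh H}\,e_{-\wh nk}},
\]
and set $\wh m_k=\wh P_k(0)$ and $\wh g_k=\wh H^{-1}\nabla\wh P_k(0)$. If no bandwidth qualifies, set both to zero. With $M=\lceil h^{-1/d}\rceil$, define the real functions
\[
\check m(x,y)=\sum_{|k|_\infty\le M}\wh m_ke_k(y),\qquad \wh g(x,y)=\sum_{|k|_\infty\le M}\wh g_ke_k(y).
\]
Let $\wh m$ be the pointwise projection of $\check m$ onto $[\frac12e^{-2\Lambda/\sigma},2e^{2\Lambda/\sigma}]$. Put $\wh S=-\int\log\wh m\dd y$ and $\wh\K=\int G[\wh m]\,\wh m\dd y$.

\smallskip\noindent\textit{Step 3: the slow potential.}
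For $x\in B_2$, let $\wh\rho(x)=\avg{\chi^*_{x,h}}$ and $\wh f=e^{-\wh S}\wh\rho$. In case (P), define
\[
\Psi_j(\alpha,f)=\int\big(\sigma\div(\zeta\nabla v_j)-\zeta\,\nabla v_j\cdot\nabla V(\cdot\,;\alpha)\big)f\dd x,\qquad 1\le j\le N .
\]
Let $\wh\alpha$ be a measurable minimizer of $|\Psi(\cdot,\wh f)|$ over $\mathcal A$, and set $\wh{\nabla V}=\nabla V(\cdot\,;\wh\alpha)$. In case (N), fix a smooth $\psi$ supported in $B_1$ with $\int\psi P=P(0)$ for polynomials of degree at most $\gamma$, and set
\[
\ell=\max\{h,T^{-1/(2\gamma+d)}\},\qquad \widetilde f(x)=\int\psi_{x,\ell}\,\wh f,\qquad
\wh{\nabla V}=-\frac{\sigma\nabla\widetilde f}{\max\{\widetilde f,c_f\}} .
\]

\smallskip\noindent\textit{Step 4: the homogenized equation.}
Replace $m,g,\K,\nabla V$ in \eqref{eq:repr} by $\wh m,\wh g,\wh\K,\wh{\nabla V}$, and project the result onto the ball of radius $C_b$. This defines $\wh b$ on $B_1$. Finally, set $\wh\Sigma=\sigma\wh\K$.

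\section{Convergence analysis}\label{sec:analysis}

Let $R_V(T)=T^{-1/2}$ in case (P) and $R_V(T)=T^{-\gamma/(2\gamma+d)}$ in case (N). Define
\begin{equation}\label{eq:rate}
R(T,\epl)=R_V(T)+T^{-\frac s{d-2}}\mathbf 1_{\{d\ge3\}}+\Big(\frac{\epl^2}T\Big)^{\frac s{2s+d+2}}+\epl^s,
\end{equation}
where the second term is absent for $d\le2$. Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:main}, there are constants $C,c,T_0,\epl_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] For all $T\ge1$ and $\epl\in(0,1]$, the estimator of Section \ref{sec:estimator}, which does not use $\epl$, satisfies
\[
\sup_{(V,p)\in\Theta}\ \sup_{x\in B_1}\ \E\big[|\wh b(x)-b(x)|^2+|\wh\Sigma(x)-\Sigma(x)|^2\big]\le C\,R(T,\epl)^2 .
\]
\item[(ii)] For all $T\ge T_0$ and $\epl\le\epl_0$, every estimator $\widetilde b$ based on $(X^\epl_t)_{t\le T}$, even one which uses $\epl$, satisfies
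\[
\sup_{(V,p)\in\Theta}\ \E\|\widetilde b-b\|^2_{L^2(B_1)}\ge c\,R(T,\epl)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In case (P), the optimal error passes through three regimes as $T$ grows:
\[
R(T,\epl)\asymp
\begin{cases}
T^{-s/D}, & T\le\epl^{-2D/(2s+d+2-D)},\\
(\epl^2/T)^{s/(2s+d+2)}, & \epl^{-2D/(2s+d+2-D)}\le T\le\epl^{-(2s+d)},\\
\epl^s, & T\ge\epl^{-(2s+d)} .
\end{cases}
\]
The first rate is parametric exactly when $d\le2s+2$. The error is of smaller order than the bound $T^{-s/(2s+d)}$ of Proposition \ref{prop:filter} whenever $1\ll T\ll\epl^{-(2s+d)}$. The same is true in case (N) if $\gamma>s$, so the gain does not depend on having a parametric slow potential.
\end{remark}

We first prove two estimates for time averages, and then the two parts of the theorem.

\subsection{Preliminary results}

For $H\le1$, an \emph{$H$-cube} is an axis-parallel cube of side $(2s+6)H$ centered in $B_2$. All these cubes lie in a fixed ball $B_*$. We write $\phi_Q$ for the Lebesgue mean of $\phi$ over $Q$, and we recall the Poincar\'e inequality
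\begin{equation}\label{eq:L1}
\int_Q|\phi-\phi_Q|\dd x\lesssim H\int_Q|\nabla\phi|\dd x .
\end{equation}

The potentials $V$ are uniformly bounded on compact sets, and dissipativity gives $V\ge c|x|^2-C$. Hence $f$, $\rho$ and $\rho^\epl$ lie between two positive constants on $B_*$. By Assumptions \ref{as:main}, with $\nu=d(s+2)$,
\begin{equation}\label{eq:decay}
\|\rho\|_{C^{s+1}(B_*)}\lesssim1,\qquad \|m_k\|_{C^{s+1}}\lesssim(1+|k|)^{-\nu}.
\end{equation}

Put $\mathcal E(u)=\sigma\int|\nabla u|^2\dd\mu^\epl$. We need two known facts. The first is the uniform Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\operatorname{Var}_{\mu^\epl}(u)\lesssim\mathcal E(u).
\end{equation}
Indeed, $L(x)=1+|x|^2$ satisfies $\sigma\Delta L-\nabla V\cdot\nabla L\le-\mathfrak bL+C\mathbf 1_{B_{R_0}}$ for fixed $C$ and $R_0$. By \cite[Theorem 1.4]{BBCG08}, this implies a Poincar\'e inequality for the law proportional to $e^{-V/\sigma}$. Its constant depends only on $\sigma,\mathfrak b,C$ and the Poincar\'e constant of the restriction of this law to $B_{R_0}$. The density of $\mu^\epl$ with respect to this law is bounded above and below, and \eqref{eq:poincare} follows. The second fact is the Feynman--Kac bound of Wu \cite{Wu00}: for bounded real $F$,
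\begin{equation}\label{eq:FK}
\frac1T\log\E\,e^{T\avg F}\le\sup\Big\{\int Fu^2\dd\mu^\epl-\mathcal E(u):\ \int u^2\dd\mu^\epl=1\Big\}.
\end{equation}

The next lemma is a localized version of the argument in \cite[Proposition 1.2]{CG08}. Its second term is familiar from density estimation for single-scale diffusions \cite{DR07}. Its constants do not involve derivatives of $\mathcal V^\epl$.

\begin{lemma}\label{lem:conc}
Let $\beta\in\{D,d\}$, let $Q$ be an $H$-cube, and assume $TH^\beta\ge1$. Let $F$ be bounded and vanish outside $Q$, and suppose that
\begin{equation}\label{eq:A}
\Big|\int F\,(\phi-\phi_Q)\dd\mu^\epl\Big|\le AH^{-d}\int_Q|\nabla\phi|\dd x\qquad\text{for all real }\phi\in W^{1,1}(Q).
\end{equation}
Then
\[
\|\avg F-\mu^\epl(F)\|_q\lesssim A\,(TH^d)^{-1/2}+|\mu^\epl(F)|\,(TH^\beta)^{-1/2}.
\]
Condition \eqref{eq:A} always holds with $A=CH^{d+1}\sup|F|$.
\end{lemma}

\begin{proof}
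The last claim follows from \eqref{eq:L1}. For the first, we may assume that $F$ is real. Let $\int u^2\dd\mu^\epl=1$, and write $\mathcal E=\mathcal E(u)$, $\bar u=\mu^\epl(u)$ and $w=u-\bar u$. By \eqref{eq:poincare}, $0\le1-\bar u^2\lesssim\mathcal E$ and $\|w\|^2_{H^1(B_*)}\lesssim\mathcal E$. Since $\beta>0$ and $\beta\ge d-2$, the space $H^1(B_*)$ embeds in $L^{q_0}(B_*)$ for $q_0=\max\{2,2d/\beta\}$. H\"older's inequality gives
\[
(w^2)_Q\le|Q|^{-2/q_0}\|w\|_{L^{q_0}(B_*)}^2\lesssim H^{-\beta}\mathcal E .
\]
Expanding $u^2=(\bar u+w)^2$ and using the Cauchy--Schwarz inequality, we obtain
\[
|(u^2)_Q-1|\lesssim H^{-\beta/2}\big(\mathcal E^{1/2}+H^{-\beta/2}\mathcal E\big),\qquad
H^{-d}\int_Q|\nabla u^2|\lesssim H^{-d/2}\big(\mathcal E^{1/2}+H^{-\beta/2}\mathcal E\big).
\]
Put $\eta=AH^{-d/2}+|\mu^\epl(F)|H^{-\beta/2}$, which we may assume positive. We have
\[
\int(F-\mu^\epl(F))u^2\dd\mu^\epl=\int F\big(u^2-(u^2)_Q\big)\dd\mu^\epl+\mu^\epl(F)\big((u^2)_Q-1\big).
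\]
By \eqref{eq:A} and $H^{-\beta}\le T$, this is at most $C\eta(\mathcal E^{1/2}+T^{1/2}\mathcal E)$ in absolute value. For $t=\pm(2C\eta T^{1/2})^{-1}$, it follows that
\[
t\int(F-\mu^\epl(F))u^2\dd\mu^\epl-\mathcal E\le\tfrac12(\mathcal E/T)^{1/2}-\tfrac12\mathcal E\le\frac1{8T}.
\]
Now \eqref{eq:FK} gives $\E\exp\big(\pm T^{1/2}(\avg F-\mu^\epl(F))/(2C\eta)\big)\le e^{1/8}$, which implies the moment bounds.
\end{proof}

In particular, let $P$ be a fixed polynomial, $x\in B_2$ and $TH^D\ge1$. Taking $A=CH$ and using $D\ge d-2$, we get
\begin{equation}\label{eq:design}
\big\|\avg{(\chi P)_{x,H}}-\mu^\epl\big((\chi P)_{x,H}\big)\big\|_q\lesssim(TH^D)^{-1/2},\qquad \big\|\avg{(\chi P)_{x,H}}\big\|_q\lesssim1 .
\end{equation}
For oscillating functions, both $A$ and the mean are much smaller.

\begin{lemma}\label{lem:osc}
Let $Q$ be an $H$-cube with center $x$.
\begin{enumerate}
\item[(a)] If $w\in C^1(\R^d)$ is supported in $Q$ and $\xi\in\R^d$, then
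\[
\Big|\int w\,e_\xi\,(\phi-\phi_Q)\Big|\lesssim\min\{H,|\xi|^{-1}\}\,\big(\sup|w|+H\sup|\nabla w|\big)\int_Q|\nabla\phi| .
\]
\item[(b)] If $H/\epl$ is an integer, $P$ is a fixed polynomial of degree at most $s$, and $j\in\Z^d\setminus\{0\}$, then
\[
\Big|\int(\chi P)_{x,H}\,w\,e_{j/\epl}\Big|\lesssim H^{s+1}\|w\|_{C^{s+1}(Q)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the bound with $H$ follows from \eqref{eq:L1}. For the bound with $|\xi|^{-1}$, write $e_\xi=\div\big(\xi e_\xi/(2\pi\mathrm i|\xi|^2)\big)$, integrate by parts, and apply \eqref{eq:L1} to the term containing $\nabla w$.

For (b), the Fourier transform of $\chi$ is $\prod_i(\sin(\pi\xi_i)/(\pi\xi_i))^{2s+2}$. All its derivatives of order at most $2s$ vanish on $\Z^d\setminus\{0\}$. Hence $\int\chi\widetilde Pe_{jH/\epl}=0$ for every polynomial $\widetilde P$ of degree at most $2s$. After the substitution $x'=x+Hz$, the Taylor polynomial of $w$ of degree $s$ therefore contributes nothing. The remainder gives the stated bound.
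\end{proof}

Part (b) is the reason for the choice of $\chi$. It allows bandwidths as small as a single period.

\subsection{Proof of the upper bound}

In the next three lemmas we assume that $1/\epl$ is an integer and that the estimator is run with the deterministic value $\wh n=1/\epl$. Condition (\ref{it:period}) is not used there. Every $H\in\mathcal H$ is then a multiple of $\epl$ and satisfies
\begin{equation}\label{eq:balance}
TH^D\ge(H/h)^D\ge1,\qquad \epl\,(TH^d)^{-1/2}\le H^{s+1}.
\end{equation}

\begin{lemma}\label{lem:regression}
Uniformly in $x\in B_2$ and $k\in\Z^d$,
\[
\|\wh m_k-m_k(x)\|_q\lesssim h^{s+1},\qquad\|\wh g_k-\nabla m_k(x)\|_q\lesssim h^s .
\]
\end{lemma}

\begin{proof}
Fix $H\in\mathcal H$ and put $F=(\chi U)_{x,H}\,(e_{-k/\epl}-m_k)$. By \eqref{eq:factor},
\[
F\rho^\epl=(\chi U)_{x,H}\sum_{j\ne0}w_j\,e_{j/\epl},\qquad w_j=\rho\,(m_{j+k}-m_km_j).
\]
The term $j=0$ is absent because $m_0=1$. By \eqref{eq:decay}, $\sum_j\|w_j\|_{C^{s+1}(B_*)}\lesssim1$, uniformly in $k$. Lemma \ref{lem:osc} shows that $|\mu^\epl(F)|\lesssim H^{s+1}$ and that each component of $F$ satisfies \eqref{eq:A} with $A=C\epl$. Lemma \ref{lem:conc} and \eqref{eq:balance} then give $\|\avg F\|_q\lesssim H^{s+1}$.

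Let $U(z)^\top\vartheta$ be the Taylor polynomial of degree $s$ of $z\mapsto m_k(x+Hz)$, and set $Y_H=\avg{(\chi U)_{x,H}e_{-k/\epl}}-\Gamma_H\vartheta$. Then
\[
|Y_H|\le|\avg F|+CH^{s+1}\avg{\chi_{x,H}},
\]
so $\|Y_H\|_q\lesssim H^{s+1}$ by \eqref{eq:design}. On the event $\{\wh H=H\}$, the coefficient vector of $\wh P_k$ is $\vartheta+\Gamma_H^{-1}Y_H$. On this event, therefore,
\[
|\wh m_k-m_k(x)|+H|\wh g_k-\nabla m_k(x)|\lesssim|Y_H| .
\]

It remains to control $\wh H$. Since $\E\Gamma_H\succeq2\lambda I$, Markov's inequality, \eqref{eq:design} and \eqref{eq:balance} give $\Prob(\Gamma_H\not\succeq\lambda I)\le C_l(h/H)^l$ for every $l\ge1$. If $\wh H=H>h$, the bandwidth $H/2$ was rejected. Thus $\Prob(\wh H=H)\le C_l'(h/H)^l$ for all $H\in\mathcal H$. Since $\max\mathcal H>\frac12$, the probability that all bandwidths are rejected is at most $C_l'h^l$, and on that event the errors are bounded. By the Cauchy--Schwarz inequality,
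\[
\|\wh m_k-m_k(x)\|_q\lesssim\sum_{H\in\mathcal H}H^{s+1}(h/H)^{l/(2q)}+h^{l/q}\lesssim h^{s+1}
\]
for $l=2q(s+2)$. The same sum with $H^s$ in place of $H^{s+1}$ bounds the error of $\wh g_k$.
\end{proof}

The number of Fourier modes grows like $1/h$, but this costs nothing in the functionals that we need.

\begin{lemma}\label{lem:functionals}
Uniformly in $x\in B_2$, we have $\|\wh S-S\|_q\lesssim h^{s+1}$ and
\[
\|\wh\K-\K\|_q+\Big\|\int_{\T^d}\Big(\frac{\wh g}{\wh m}-\frac gm\Big)\dd y\Big\|_q+\Big\|\int_{\T^d}\big(G[\wh m]\wh g-G[m]g\big)\dd y\Big\|_q\lesssim h^s .
\]
\end{lemma}

\begin{proof}
There are $O(1/h)$ indices with $|k|_\infty\le M$. For the others, \eqref{eq:decay} gives $\sum_{|k|_\infty>M}\|m_k\|_{C^1}\lesssim M^{d-\nu}\le h^{s+1}$. Put $E=\sup_y|\check m-m|$. Lemma \ref{lem:regression} and $s\ge1$ give
\begin{equation}\label{eq:strong}
\|E\|_q\lesssim h^s,\qquad \big\|\sup_y|\wh g|\big\|_q\lesssim1+h^{s-1}\lesssim1 .
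\end{equation}
Let $w$ be a deterministic function on $\T^d$ whose Fourier coefficients have $\ell^1$ norm $O(1)$. Summing the bounds of Lemma \ref{lem:regression} against these coefficients gives
\begin{equation}\label{eq:weak}
\Big\|\int w\,(\check m-m)\dd y\Big\|_q\lesssim h^{s+1},\qquad\Big\|\int w\,(\wh g-g)\dd y\Big\|_q\lesssim h^s .
\end{equation}
This applies to $1/m$ and to the entries of $G[m]$. Indeed, $m(x,\cdot)$ is bounded in $C^r$ and bounded below. By elliptic regularity, $\nabla\Phi_i$ is bounded in $H^d(\T^d)$, and this space is an algebra whose norm controls the $\ell^1$ norm of the Fourier coefficients.

Since $m$ takes values in $[e^{-2\Lambda/\sigma},e^{2\Lambda/\sigma}]$, we have $|\wh m-m|\le E$. Let $\wh\Phi_i$ be the correctors of $\wh m$. Subtracting the two cell problems gives
\[
\div\big(\wh m\nabla(\wh\Phi_i-\Phi_i)\big)=\div\big((m-\wh m)(\mathbf e_i+\nabla\Phi_i)\big).
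\]
Testing with $\wh\Phi_i-\Phi_i$ yields $\|\nabla\wh\Phi_i-\nabla\Phi_i\|_{L^2(\T^d)}\lesssim E$. Hence $\|G[\wh m]-G[m]\|_{L^1(\T^d)}\lesssim E$ and $|\wh\K-\K|\lesssim E$. Now write
\[
G[\wh m]\wh g-G[m]g=(G[\wh m]-G[m])\,\wh g+G[m]\,(\wh g-g).
\]
The integral of the first term is bounded using \eqref{eq:strong} and the Cauchy--Schwarz inequality, and that of the second using \eqref{eq:weak}. The term $\wh g/\wh m-g/m$ is treated in the same way.

Finally, $m$ stays at a fixed distance from the ends of the interval onto which $\check m$ is projected. Therefore $\log\wh m-\log m=(\check m-m)/m+O(E^2)$ for all values of $E$. By \eqref{eq:strong} and \eqref{eq:weak}, $\|\wh S-S\|_q\lesssim h^{s+1}+h^{2s}\lesssim h^{s+1}$.
\end{proof}

\begin{lemma}\label{lem:slow}
Uniformly in $x\in B_1$, we have $\|\wh{\nabla V}(x)-\nabla V(x)\|_2\lesssim R_V(T)+h^s$.
\end{lemma}

\begin{proof}
Let $h\le H\le1$ and $TH^d\ge1$. Let $\varphi$ be bounded and supported in $B_2\cap\{|x-x_0|\le2H\}$, where $x_0\in B_1$. We claim that
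\begin{equation}\label{eq:reweight}
\Big\|\int\varphi\,(\wh f-f)\Big\|_2\lesssim H^dh^{s+1}\sup|\varphi|+\Big(H^{d+1}\sup|\varphi|+\Big|\int\varphi f\Big|\Big)(TH^d)^{-1/2}.
\end{equation}
Insert \eqref{eq:factor} in $\E\wh\rho(x)$, and use Taylor's formula for $k=0$ and Lemma \ref{lem:osc}(b) for $k\ne0$. This gives $\E\wh\rho(x)=\rho(x)+O(h^{s+1})$. Also $\|\wh\rho(x)\|_4\lesssim1$ by \eqref{eq:design}. Decompose
\[
\wh f-f=(e^{-\wh S}-e^{-S})\,\wh\rho+e^{-S}(\E\wh\rho-\rho)+e^{-S}(\wh\rho-\E\wh\rho).
\]
Since $\wh S$ is bounded, Lemma \ref{lem:functionals} shows that the first two terms are $O(h^{s+1})$ in $L^2(\Prob)$ at each point. The integral of the third against $\varphi$ is $\avg F-\mu^\epl(F)$, where
\[
F(x')=\int\varphi(x)e^{-S(x)}\chi^*_{x,h}(x')\dd x .
\]
This function is supported in the $H$-cube centered at $x_0$. It satisfies $\sup|F|\lesssim\sup|\varphi|$ and $\mu^\epl(F)=\int\varphi f+O(H^dh^{s+1}\sup|\varphi|)$. Lemma \ref{lem:conc} with $\beta=d$ proves \eqref{eq:reweight}.

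In case (P), integration by parts and $\sigma\nabla f=-f\nabla V$ give $\Psi(\alpha,f)=0$ at the true parameter. The map $\Psi(\cdot,f)$ is affine. Its linear part is minus the matrix $(\int\zeta\,\nabla v_i\cdot\nabla v_j\,f)_{ij}$, which is uniformly positive definite. Since $|\Psi(\wh\alpha,\wh f)|\le|\Psi(\alpha,\wh f)|$, we obtain
\[
|\wh\alpha-\alpha|\lesssim|\Psi(\wh\alpha,f)|\le2\sup_{\alpha'\in\mathcal A}|\Psi(\alpha',\wh f-f)| .
\]
The right-hand side is bounded by finitely many terms $|\int\varphi(\wh f-f)|$ with fixed $\varphi$. By \eqref{eq:reweight} with $H=1$, $\|\wh\alpha-\alpha\|_2\lesssim h^{s+1}+T^{-1/2}$.

In case (N), apply \eqref{eq:reweight} with $H=\ell$ to $\varphi=\psi_{x,\ell}$ and to $\varphi=\partial_{x_i}\psi_{x,\ell}$. In both cases $\sup|\varphi|\lesssim\ell^{-d-1}$. Since $f$ is bounded in $C^{\gamma+1}(B_2)$, the integrals $\int\varphi f$ equal $f(x)+O(\ell^\gamma)$ and $\partial_if(x)+O(\ell^\gamma)$, respectively. Thus
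\[
\|\widetilde f(x)-f(x)\|_2+\|\nabla\widetilde f(x)-\nabla f(x)\|_2\lesssim\frac{h^{s+1}}\ell+(T\ell^d)^{-1/2}+\ell^\gamma\lesssim h^s+R_V(T).
\]
The result follows because $\nabla V=-\sigma\nabla f/f$ and $f\ge c_f$.
\end{proof}

We now return to an arbitrary unknown $\epl$, and write $\omega=1/\epl$.

\begin{lemma}\label{lem:frequency}
The constants $\tau$ and $C_1$ can be chosen so that, for some constants $C_2$ and $\omega_0$,
\[
\Prob\big(\wh n\notin[\omega,\omega+C_2]\big)\lesssim T^{-1}\qquad\text{whenever }\omega\ge\omega_0 .
\]
\end{lemma}

\begin{proof}
Let $w_k=\zeta\rho m_k$ and $\mathcal Fw(\eta)=\int we_{-\eta}$. By \eqref{eq:factor} and \eqref{eq:decay},
\[
c(\xi):=\mu^\epl(\zeta e_{-\xi})=\sum_k\mathcal Fw_k(\xi-k\omega),\qquad
|\mathcal Fw_k(\eta)|\lesssim(1+|k|)^{-\nu}(1+|\eta|)^{-1}.
\]
Hence $|c(\xi)|\lesssim a(\xi):=\sum_k(1+|k|)^{-\nu}(1+|\xi-k\omega|)^{-1}$.

We first find enough large values of $c$. Let $n\ge2$, and let $x,y,z$ be as in condition (\ref{it:period}). The modes in $n\Z^d$ are invariant under translation by $z$, so
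\[
1\lesssim|m(x,y+z)-m(x,y)|\le2\sum_{k\notin n\Z^d}|m_k(x)| .
\]
By \eqref{eq:decay}, there are constants $k_0,c_0>0$ such that the set $\mathcal S=\{k:|k|\le k_0,\ \sup_{B_1}|m_k|\ge c_0\}$ is not contained in $n\Z^d$ for any $n\ge2$. In other words, the coordinates of its elements have greatest common divisor one. For $k\in\mathcal S$, the Lipschitz bound on $m_k$ gives $\|w_k\|_{L^2}\gtrsim1$. Parseval's identity on $(-2,2)^d$, applied to $w_ke_{k\omega}$ and to $(\nabla w_k)e_{k\omega}$, yields
\[
\sum_{\xi\in\frac14\Z^d}|\mathcal Fw_k(\xi-k\omega)|^2\gtrsim1,\qquad
\sum_{\xi\in\frac14\Z^d}|\xi-k\omega|^2\,|\mathcal Fw_k(\xi-k\omega)|^2\lesssim1 .
\]
So, for a small constant $\tau$, there is $\xi_k\in\frac14\Z^d$ with $|\xi_k-k\omega|\lesssim1$ and $|\mathcal Fw_k(\xi_k-k\omega)|\ge4\tau$. This fixes $\tau$. The other terms in $c(\xi_k)$ add up to $O(1/\omega)$. Thus $|c(\xi_k)|\ge3\tau$ if $\omega_0$ is large.

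Next we control the fluctuations at all frequencies at once. By Lemma \ref{lem:osc}(a), the function $\zeta e_{-\xi}$ satisfies \eqref{eq:A} with $H=1$ and $A=Ca(\xi)$. Take $q=d+1$. By Minkowski's inequality, $a$ is bounded in $\ell^q(\frac14\Z^d)$, uniformly in $\omega$. Lemma \ref{lem:conc} gives
\[
\sum_{\xi\in\frac14\Z^d}\E|\avg{\zeta e_{-\xi}}-c(\xi)|^q\lesssim T^{-q/2}\le T^{-1}.
\]
Outside an event of probability $O(1/T)$, all these fluctuations are therefore at most $\tau$. We assume this from now on.

Each $\xi_k$, $k\in\mathcal S$, is then a peak. Conversely, every peak $\xi$ satisfies $a(\xi)\gtrsim\tau$. If $|k|+|\xi-k\omega|>C_1$ for all $k$, then $a(\xi)\lesssim1/C_1$. Hence, for a large constant $C_1$, every peak satisfies $|k|+|\xi-k\omega|\le C_1$ for some $k$. This fixes $C_1$, and shows that $n=\lceil\omega\rceil$ passes the test in Step 1.

Let $n$ be any integer which passes the test. Considering the peaks $\xi_k$, we find $\dist(k_i\omega,n\Z)\lesssim1$ for all $k\in\mathcal S$ and all $i$. By B\'ezout's identity, $1$ is an integer combination of these coordinates $k_i$, with coefficients bounded in terms of $k_0$. Hence $\dist(\omega,n\Z)\le C_2$. If $\omega_0>C_2$, the nearest multiple of $n$ is positive, and so $n\le\omega+C_2$. The largest such $n$ therefore exists and lies in $[\omega,\omega+C_2]$.
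\end{proof}

An error of order one in $\omega$ changes the phases by an amount of order one. This is harmless, because the nonseparable model is invariant under shears.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The estimators are bounded, so the claim is trivial if $\omega<\omega_0$. Otherwise, fix an integer $n\in[\omega,\omega+C_2]$, and let $\wh b^{(n)},\wh\Sigma^{(n)}$ be the estimators run with $\wh n=n$. Define
\[
p^{(n)}(x,y)=p\big(x,y+(\omega-n)x\big).
\]
Then $p^{(n)}(x,nx)=p(x,x/\epl)$, so the data solve \eqref{eq:multi} with potential $p^{(n)}$ and scale $1/n$. For each $x$, the function $p^{(n)}(x,\cdot)$ is a translate of $p(x,\cdot)$. It is thus centered, and it has the same $S$ and $\K$, and hence the same $b$. It satisfies condition (\ref{it:smooth}) with a larger constant. The quantities $\sup|p|$, $\rho^\epl$, $f$ and $b$ are unchanged, so the constants in Steps 2--4 remain valid.

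Lemmas \ref{lem:functionals} and \ref{lem:slow} therefore apply. Together with \eqref{eq:repr} and the boundedness of $\wh\K$, they give
\[
\|\wh b^{(n)}(x)-b(x)\|_2+\|\wh\Sigma^{(n)}(x)-\Sigma(x)\|_2\lesssim R_V(T)+h_*(1/n)^s\le R_V(T)+h_*(\epl)^s\lesssim R(T,\epl).
\]
There are at most $C_2+1$ values of $n$. By Lemma \ref{lem:frequency},
\[
\E|\wh b(x)-b(x)|^2\le\sum_n\E|\wh b^{(n)}(x)-b(x)|^2+CT^{-1}\lesssim R(T,\epl)^2 ,
\]
and the same argument applies to $\wh\Sigma$.
\end{proof}

\subsection{Proof of the lower bound}

We need one more estimate, which says that small cubes are likely to be missed, uniformly in $\epl$. Its proof uses the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ88}.

\begin{lemma}\label{lem:hit}
The probability that $X^\epl$ hits a given closed cube in $B_1$ of side $H\le1$ during $[0,T]$ is $O(TH^{d-2})$.
\end{lemma}

\begin{proof}
Let $0\le u\le1$ be smooth, equal to one on the cube, and supported in the concentric cube of side $2H$, with $|\nabla u|\lesssim1/H$. Let $\mathcal M$ be the martingale part of $u(X^\epl_t)$, and let $\mathcal M^*$ be that of the reversed process $u(X^\epl_{T-t})$. By reversibility, the two have the same law, and the drift terms cancel in the identity
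\[
2u(X_t^\epl)-2u(X^\epl_0)=\mathcal M_t-(\mathcal M^*_T-\mathcal M^*_{T-t}).
\]
Since $\E\mathcal M_T^2=2T\mathcal E(u)$, Doob's inequality gives
\[
\E\sup_{t\le T}u(X_t^\epl)^2\lesssim\mu^\epl(u^2)+T\mathcal E(u)\lesssim TH^{d-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
It suffices to treat each term of \eqref{eq:rate} separately. Below, $c$ is a small constant, and $H$ is small because $T\ge T_0$.

\smallskip\noindent\textit{The term $R_V(T)$.}
Take $p=p_0$, so that $b=\K\nabla V$ with a constant invertible matrix $\K$. In case (P), take two points of $\mathcal A$ which differ by $cT^{-1/2}$ in the first coordinate. The variance of $v_1$ under $\mu^\epl$ and the integral $\mu^\epl(|\nabla v_1|^2)$ are bounded uniformly on $\mathcal A$. Hence the divergence \eqref{eq:KL} is $O(c^2)$. The two drifts are at distance $\gtrsim cT^{-1/2}$ in $L^2(B_1)$, so the two-point bound \cite[Theorem 2.2]{Tsy09} applies. In case (N), take $H=T^{-1/(2\gamma+d)}$ and $V_\theta=v_0+cH^{\gamma+1}t_\theta$. The divergence between neighbors is $O(c^2)$, and Lemma \ref{lem:assouad} applies with $\delta\asymp cH^\gamma$.

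In the remaining cases $V$ is fixed.

\smallskip\noindent\textit{The term $\epl^s$.}
Let $\eta=c\epl^{s+1}$ and consider the admissible potentials
\[
p'(x,y)=p_0(y)+\sigma\eta\cos2\pi(y_1+x_1/\epl),\qquad p''(y)=p_0(y)+\sigma\eta\cos4\pi y_1 .
\]
They agree when $y=x/\epl$, so they generate the same data. The function $p'(x,\cdot)$ is a translate of $a(x)p_0$, where $a(x)=|1+\eta e^{2\pi\mathrm ix_1/\epl}|$, while $p''$ does not depend on $x$. By \eqref{eq:bessel} and \eqref{eq:laminate}, the corresponding drifts satisfy
\[
b_1'(x)-b_1''(x)=-2\pi\sigma\frac{I_1(1)}{I_0(1)^3}\,\frac\eta\epl\,\sin\frac{2\pi x_1}\epl+O(\eta)\qquad\text{on }B_1.
\]
For $\epl\le\epl_0$, their distance in $L^2(B_1)$ is $\gtrsim c\epl^s$. No estimator can be closer than half this distance to both.

\smallskip\noindent\textit{The term $(\epl^2/T)^{s/(2s+d+2)}$.}
Consider the admissible potentials
\begin{equation}\label{eq:bumps}
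p_\theta(x,y)=\big(1+cH^{s+1}t_\theta(x)\big)\,p_0(y).
\end{equation}
By \eqref{eq:bessel}, switching on $\theta_j$ changes $b_1$ on $Q_j$ by
\[
\sigma I_1(1)I_0(1)^{-3}cH^s(\partial_1\phi_0)\Big(\frac{x-x_j}H\Big)+O(cH^{s+1}).
\]
The separation condition of Lemma \ref{lem:assouad} thus holds with $\delta\asymp cH^s$. Take $H=(\epl^2/T)^{1/(2s+d+2)}$. If $H<\epl$, the desired bound follows from the previous case. If $H\ge\epl$, neighboring multiscale drifts differ by $O(cH^{s+1}/\epl)$ on $Q_j$ and agree elsewhere. The divergence \eqref{eq:KL} is then $O(c^2TH^{2s+d+2}\epl^{-2})=O(c^2)$, and Lemma \ref{lem:assouad} applies.

\smallskip\noindent\textit{The term $T^{-s/(d-2)}$, for $d\ge3$.}
Use \eqref{eq:bumps} with $H=cT^{-1/(d-2)}$. Neighboring invariant laws are at total variation distance $O(H^d)$. Couple them optimally, and drive the two equations by the same Brownian motion. If the initial points agree, the paths agree until they reach the closure of $Q_j$. By Lemma \ref{lem:hit},
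\[
\|\Prob_\theta-\Prob_{\theta'}\|_{\mathrm{TV}}\lesssim H^d+TH^{d-2}\lesssim c^{d-2}.
\]
For small $c$, Lemma \ref{lem:assouad} applies once more, and the proof is complete.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the optimal accuracy with which the homogenized drift of a nonseparable Langevin diffusion can be learned from one trajectory. The rate consists of four terms, which come from the slow potential, the regions missed by the path, the sampling of the local Gibbs measures, and the ambiguity between slow and fast variations. Not knowing $\epl$ costs only a constant factor. For small $\epl$, and a slow potential which is parametric or smoother than $p$ in $x$, the rate is polynomially faster than anything achievable from homogenized data.

The result has limits. The estimator needs observations which resolve the periodic cell, and it uses the exact local periodicity of the model. Filtered estimators remain natural when either is unavailable. Proposition \ref{prop:filter} does not cover filter widths which vanish with $\epl$. We also assumed stationary data and a known smoothness class, and we have not tested the method numerically. It would be interesting to find the corresponding rates for discrete and noisy observations, and to attain the rate \eqref{eq:rate} with a recursive scheme as inexpensive as SGDCT.

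\end{document}
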